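# OPTIMAL APPROXIMATION RATIO FOR CONVEX COMPOSITE OPTIMIZATION WITH NON-LIPSCHITZ REGULARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a factor $n^\epsilon$, how well the sum of a nonnegative convex function and the regularizer $\|x\|_p^p$ can be minimized in polynomial time. Convex $\ell_1$ relaxation has approximation ratio $\mathcal O(n^{1-p})$. We prove that, for all fixed $p\in(0,1)$ and $\epsilon>0$, achieving the ratio $n^{1-p-\epsilon}$ is NP-hard. This holds for $\ell_p$ minimization over a polyhedron in standard form and for $\ell_p$-regularized nonnegative least squares. It also holds for unconstrained problems with an exact penalty, a squared hinge loss or the logistic loss. The main step shows that it is NP-hard to distinguish linear systems that have a binary solution with at most $n^\epsilon$ nonzero entries from systems in which no nonnegative solution is close to an $n^{1-\epsilon}$-sparse vector. The reduction is deterministic and does not use the PCP theorem. It extends to the usual concave sparsity penalties and gives $n^{1-\epsilon}$-hardness for the sparsest nonnegative solution of a linear system.

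**Key words.** non-Lipschitz regularization, sparse optimization, convex relaxation, hardness of approximation, list recovery

**MSC codes.** 90C26, 90C60, 68Q17

## 1. Introduction.

This paper concerns the global solution of

$$
\min_{x\in\mathcal F}\quad Q(x):=f(x)+h(c(x))+\|Vx\|_p^p, \tag{1.1}
$$

where $\mathcal F\subseteq\mathbb R^n$ is closed and convex, $V\in\mathbb R^{\bar n\times n}$ and $p\in(0,1)$. Here $f$ is a loss, and $h(c(x))$ is a penalty such as $\|(Bx-d)_+\|_1$. We assume that $\Phi:=f+h\circ c$ is convex and nonnegative on $\mathcal F$, so the regularizer is the only source of nonconvexity. The optimal value is denoted by $Q^*$. An algorithm has *ratio* $\varrho$ if it always returns a feasible $x$ with $Q(x)\le\varrho Q^*$.

Much is known about stationary points of (1.1). Chen, Toint and Wang [4] show that non-Lipschitz terms need not increase the order of the evaluation complexity. Wang and Chen [16] obtain the order $\mathcal O(\epsilon^{-2})$ with a nonsmooth composite term and inexact gradients. These results do not compare the computed value with $Q^*$. The reason for choosing $p<1$, however, is to find better sparse solutions than $\ell_1$ minimization does. We ask whether any efficient method can guarantee such an improvement.

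Ge, Jiang and Ye [8] prove strong NP-hardness of

$$
\min\ \|x\|_p^p\quad\text{s.t.}\quad Ax=b,\quad x\ge0 . \tag{1.2}
$$

Chen *et al.* [3] and Liu *et al.* [12] prove it for unconstrained models, and Chen *et al.* [5] rule out certain polynomially large additive errors for general concave penalties. For $p=0$, the results of Arora *et al.* [2] and Amaldi and Kann [1] exclude the ratio $2^{\log^{1-\epsilon}n}$ unless NP has quasi-polynomial algorithms; see also [7]. For the related closest vector problem, Dinur *et al.* [6] obtain the factor $n^{\Omega(1/\log\log n)}$. Small fixed powers of $n$ have been announced for that problem and for binary nearest codewords, through a direct Reed–Solomon encoding [14]. Those two problems have discrete variables, whereas in (1.1) a dense vector with tiny entries is cheap. We know of no earlier proof that a fixed polynomial ratio is NP-hard for (1.1) or (1.2).

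**Contribution.** We prove that the optimal exponent of the approximation ratio is $1-p$, unless P = NP. The upper bound is the elementary $\ell_1$ relaxation. The new result is the lower bound: already for $V=I$, it is NP-hard to distinguish

$$
Q^*\le n^{\epsilon}\qquad\text{from}\qquad Q^*\ge n^{1-p-\epsilon}.
$$

Three points place this result relative to earlier work.

(i) One family of linear systems, with coefficients in $\{0,\pm1\}$, serves all exponents $p\in[0,1)$ and all the usual concave penalties. The conclusion is stable under small entries and small violations of the equations. It therefore transfers to the penalty and finite-sum models in [16].

(ii) We encode an exact cover instance by many small network flow problems and couple them through linear equations. A cut argument shows that a nearly sparse solution reveals an exact cover. Several ingredients are borrowed. Lemma 3.1 is the folded Reed–Solomon argument of Guruswami and Rudra [9]; see also [10]. Umans [15] used dispersers to create large gaps for circuit minimization problems, and Marx [13] used perfect hashing to prove inapproximability for monotone circuits. The substitution in Section 4 follows the self-improvement idea of [2]. The new parts are the coupled flow system and its analysis in Lemma 3.4.

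(iii) The proof needs a one-sided feature in the model, such as a bound constraint, an inequality penalty or a classification loss. It does not cover least squares with unrestricted signs and no inequalities, which is the model in [3].

**Organization.** Section 2 gives the relaxation and its ratio. Section 3 constructs and analyzes the basic linear system. Section 4 proves the matching lower bound. Section 5 treats other concave penalties, and Section 6 concludes.

## 2. Algorithm description.

For $x\in\mathbb R^n$ and an integer $K\ge1$, let

$$
T_K(x):=\min_{|S|\le K}\ \sum_{j\notin S}|x_j|
$$

be the $\ell_1$ distance from $x$ to the $K$-sparse vectors. A *penalty* is a concave nondecreasing function $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$ and $\varphi(t)>0$ for $t>0$. This includes $t^p$ for $p\in[0,1)$, with the convention $0^0=0$.

LEMMA 2.1. *For every penalty $\varphi$, every $x\in\mathbb R^n$ and every $K\ge1$,*

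$$
\varphi(\|x\|_1)\le\sum_{j=1}^n\varphi(|x_j|)\le n\varphi(\|x\|_1/n) \tag{2.1}
$$

*and*

$$
\sum_{j=1}^n\varphi(|x_j|)\ge K\varphi(T_K(x)/K). \tag{2.2}
$$

*In particular, $\|x\|_p^p\ge K^{1-p}T_K(x)^p$.*

*Proof.* The inequalities in (2.1) are subadditivity and Jensen's inequality. For (2.2) we may assume $\tau:=T_K(x)/K>0$. The claim is clear if $K$ entries have modulus at least $\tau$. Otherwise every entry outside the $K$ largest has modulus below $\tau$. Concavity gives $\varphi(t)\ge t\varphi(\tau)/\tau$ on $[0,\tau]$, so these entries contribute at least $T_K(x)\varphi(\tau)/\tau=K\varphi(\tau)$. ∎

The following method samples the path of $\ell_1$-constrained solutions. Its analysis is standard and is included for comparison with the lower bound.

---

**Algorithm 2.1**

**Input:** $x_0\in\mathcal F$, $\delta>0$, and $R>0$ with $R^p\ge Q(x_0)$.

1. Let $J\ge0$ be the least integer with $\bar n^{1-p}(2^{-J}R)^p\le\delta$.
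2. For $j=0,\ldots,J$, if $\{x\in\mathcal F:\|Vx\|_1\le2^{-j}R\}$ is nonempty, compute a point $x^j$ of this set that minimizes $\Phi$ to within $\delta$.
3. Return the point $x^j$ with the smallest value of $Q$.

---

THEOREM 2.2. *The output of Algorithm 2.1 has value at most $2^p\bar n^{1-p}Q^*+2\delta$.*

*Proof.* Take any $x\in\mathcal F$ with $Q(x)\le Q(x_0)$. By (2.1) and $\Phi\ge0$, we have $\|Vx\|_1\le R$. Let $j\le J$ be the largest index with $\|Vx\|_1\le2^{-j}R$. Then $\Phi(x^j)\le\Phi(x)+\delta$. Either $j=J$ or $2^{-j}R<2\|Vx\|_1$, so (2.1) gives

$$
\|Vx^j\|_p^p\le\bar n^{1-p}(2^{-j}R)^p\le\max\{\delta,\ 2^p\bar n^{1-p}\|Vx\|_p^p\}.
$$

Add the two bounds and take the infimum over $x$. ∎

For fixed $p$, the number of convex programs is logarithmic in $\bar n$, $R$ and $1/\delta$. For (1.2), a single linear program gives the ratio $n^{1-p}$; see Theorem 5.1.

## 3. Reduction description.

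We reduce from EXACT COVER, which is NP-complete [11]. An instance consists of sets $C_1,\ldots,C_s\subseteq\{0,\ldots,m-1\}$, and the question is whether some subfamily partitions the ground set. By adding empty sets, we may assume that $s\ge\max\{m,2\}$ and that $s$ exceeds any given constant.

Fix an integer $r\ge2$. Choose a prime $q$ with

$$
(8rs^2)^r<q\le2(8rs^2)^r,
$$

and a generator $\omega$ of $\Gamma:=\mathbb F_q\setminus\{0\}$. As $r$ is fixed, exhaustive search finds both in polynomial time. Put

$$
k:=|\Gamma|=q-1,\qquad D:=\Big\lfloor\frac{k}{2rs^2}\Big\rfloor,\qquad \kappa:=q^{r-1}.
$$

Then $q/(8rs^2)\le D\le q$, and

$$
\kappa<D^r,\qquad rDs^2\le k/2. \tag{3.1}
$$

Let $\mathcal P$ be the space of polynomials over $\mathbb F_q$ of degree less than $s$. Define

$$
\pi_i(X):=\sum_{j\in C_i}X^j,\qquad \pi_*(X):=\sum_{j=0}^{m-1}X^j .
$$

Since $q>s$, an exact cover exists if and only if

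$$
\sum_{i=1}^s a_i\pi_i=\pi_*\quad\text{for some }a\in\{0,1\}^s. \tag{3.2}
$$

We use two families of linear maps on $\mathcal P$. For $\gamma\in\Gamma$ and $\alpha\in\mathbb F_q^{4r}$, the *window* and the *fingerprint* of $\sigma\in\mathcal P$ are

$$
W_\gamma(\sigma):=\big(\sigma(\gamma),\sigma(\omega\gamma),\ldots,\sigma(\omega^{r-1}\gamma)\big),\qquad
U_\alpha(\sigma):=\big(\sigma(\alpha_1),\ldots,\sigma(\alpha_{4r})\big).
$$

The first lemma says that few polynomials can have many windows in a given small set. We give the proof, which follows [9, 10].

LEMMA 3.1. *Let $H\subseteq\mathbb F_q^r$ with $|H|\le\kappa$, and define*

$$
\mathcal L(H):=\{\sigma\in\mathcal P:\ W_\gamma(\sigma)\in H\text{ for at least }rDs\text{ values of }\gamma\in\Gamma\}.
$$

*Then $|\mathcal L(H)|<q^r$.*

*Proof.* Since $|H|<D^r$, there is a nonzero polynomial $P\in\mathbb F_q[Y_0,\ldots,Y_{r-1}]$ that vanishes on $H$ and has degree less than $D$ in each variable. For $\sigma\in\mathcal L(H)$, the polynomial

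$$
P\big(\sigma(X),\sigma(\omega X),\ldots,\sigma(\omega^{r-1}X)\big)
$$

has degree less than $rDs$ and at least $rDs$ roots. It is therefore zero.

Choose $\zeta$ in an algebraic closure of $\mathbb F_q$ with $\zeta^{q-1}=\omega$. Then $\zeta^{q^j}=\omega^j\zeta$ for all $j\ge0$. Thus $\zeta$ has $q-1\ge s$ distinct conjugates, and $\sigma\mapsto\sigma(\zeta)$ is injective on $\mathcal P$. Also $\sigma(\omega^j\zeta)=\sigma(\zeta)^{q^j}$. Hence, for every $\sigma\in\mathcal L(H)$, the element $\sigma(\zeta)$ is a root of

$$
\widetilde P(Z):=P(Z,Z^q,\ldots,Z^{q^{r-1}}).
$$

Because $D\le q$, distinct monomials of $P$ give distinct powers of $Z$. So $\widetilde P$ is nonzero and has degree less than $q^r$. ∎

LEMMA 3.2. *If $\mathcal S\subseteq\mathcal P$ and $|\mathcal S|\le q^r+1$, then some $U_\alpha$ is injective on $\mathcal S$.*

*Proof.* Two distinct members of $\mathcal P$ agree at fewer than $s$ points. For uniformly random $\alpha$, their fingerprints coincide with probability at most $(s/q)^{4r}\le q^{-2r}$, since $q>s^2$. The set $\mathcal S$ contains fewer than $q^{2r}$ unordered pairs, so the union bound applies. ∎

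The dynamic program for (3.2) has one state for each partial sum, and hence exponential size. We replace it by polynomially many small programs, each of which remembers one fingerprint and one window.

For each $(\alpha,\gamma)$, let $\mathcal G^{\alpha,\gamma}$ be the layered directed graph with nodes

$$
(i,u,w),\qquad 0\le i\le s,\quad u\in\mathbb F_q^{4r},\quad w\in\mathbb F_q^r .
$$

For $1\le i\le s$ and $a\in\{0,1\}$, the arc named $(i,u,w,a)$ is

$$
(i-1,u,w)\ \longrightarrow\ \big(i,\ u+aU_\alpha(\pi_i),\ w+aW_\gamma(\pi_i)\big).
$$

The source is $(0,0,0)$ and the sink is $(s,U_\alpha(\pi_*),W_\gamma(\pi_*))$. Let $\chi(v)$ equal $1$ at the source, $-1$ at the sink and $0$ at all other nodes.

A *block with input $t\ge0$* has three groups of nonnegative variables:

- a flow $z^{\alpha,\gamma}(e)$ on each arc $e$ of each graph;
- projected flows $\hat z^\alpha(i,u,a)$, for $1\le i\le s$;
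- *outputs* $y^\gamma(i,w)$, for $1\le i\le s$.

Its equations, imposed for all values of the free indices, are

$$
\sum_{e\text{ leaves }v}z^{\alpha,\gamma}(e)-\sum_{e\text{ enters }v}z^{\alpha,\gamma}(e)=t\chi(v), \tag{3.3}
$$

$$
\sum_w z^{\alpha,\gamma}(i,u,w,a)=\hat z^\alpha(i,u,a), \tag{3.4}
$$

$$
\sum_u\ \sum_{e\text{ enters }(i,u,w)}z^{\alpha,\gamma}(e)=y^\gamma(i,w). \tag{3.5}
$$

The graphs are coupled because $\hat z$ does not depend on $\gamma$ and $y$ does not depend on $\alpha$. A block has $M:=skq^r\le q^{r+2}$ outputs. The numbers of its variables and of its equations are each at most $5skq^{9r}\le q^{10r}$.

LEMMA 3.3. *If an exact cover exists, then the block with input $1$ has a binary solution with exactly $sk$ nonzero outputs.*

*Proof.* Let $a$ satisfy (3.2), and put $\sigma_i=\sum_{j\le i}a_j\pi_j$. In $\mathcal G^{\alpha,\gamma}$, send one unit of flow along the arcs $(i,U_\alpha(\sigma_{i-1}),W_\gamma(\sigma_{i-1}),a_i)$. By linearity, they form a path from the source to the sink. Set

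$$
\hat z^\alpha(i,U_\alpha(\sigma_{i-1}),a_i)=1,\qquad y^\gamma(i,W_\gamma(\sigma_i))=1,
$$

and set all remaining variables to zero. Then (3.3)–(3.5) hold. ∎

The next lemma is the main step. A small set of outputs determines a short list of polynomials. Since the outputs are common to all fingerprints, we may choose a fingerprint after seeing this list.

LEMMA 3.4. *Suppose that no exact cover exists. Give arbitrary nonnegative values to the variables of a block with input $t\ge0$. Let $\xi$ be the sum of the absolute residuals of (3.3)–(3.5). Then*

$$
T_\kappa(y)+\xi\ge t. \tag{3.6}
$$

*Proof.* Let $S$ be a set of at most $\kappa$ output indices that attains $T_\kappa(y)$. Let $H$ consist of all $w$ such that $(\gamma,i,w)\in S$ for some $\gamma$ and $i$. Write $\mathcal L=\mathcal L(H)$. By Lemmas 3.1 and 3.2, we can fix $\alpha$ so that $U:=U_\alpha$ is injective on $\mathcal L\cup\{0,\pi_*\}$. We omit $\alpha$ from the notation from now on.

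Let $\xi_1^\gamma,\xi_2^\gamma,\xi_3^\gamma$ be the sums of the absolute residuals of (3.3), (3.4), (3.5), respectively, for the pair $(\alpha,\gamma)$. Then

$$
\sum_\gamma(\xi_1^\gamma+\xi_2^\gamma+\xi_3^\gamma)\le\xi .
$$

*Step 1: the total projected flow.* Sum (3.3) over the layers $0,\ldots,i-1$. This shows that the total flow into layer $i$ of $\mathcal G^\gamma$ is at most $t+\xi_1^\gamma$. By (3.4),

$$
\sum_{u,a}\hat z(i,u,a)\le t+\xi_1^\gamma+\xi_2^\gamma .
$$

Averaging over $\gamma$ and summing over $i$ gives

$$
\sum_{i,u,a}\hat z(i,u,a)\le s(t+\xi/k). \tag{3.7}
$$

*Step 2: a cut in each graph.* Define

$$
\mathcal R_0=\{0\},\qquad
\mathcal R_i=\{\sigma+a\pi_i:\ \sigma\in\mathcal R_{i-1},\ a\in\{0,1\}\}\cap\mathcal L .
$$

Every member of $\mathcal R_s$ is a subset sum of $\pi_1,\ldots,\pi_s$, so $\pi_*\notin\mathcal R_s$. By the injectivity of $U$, the node set

$$
\mathcal N^\gamma:=\{(i,U(\sigma),W_\gamma(\sigma)):\ 0\le i\le s,\ \sigma\in\mathcal R_i\}
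$$

does not contain the sink. It does contain the source. Define the set of *exits*

$$
\mathcal E:=\{(i,\sigma,a):\ 1\le i\le s,\ \sigma\in\mathcal R_{i-1},\ a\in\{0,1\},\ \sigma+a\pi_i\notin\mathcal L\},
$$

which does not depend on $\gamma$. For $e=(i,\sigma,a)\in\mathcal E$, let $e^\gamma$ be the arc $(i,U(\sigma),W_\gamma(\sigma),a)$, and let $\hat e=(i,U(\sigma),a)$. The map $e\mapsto\hat e$ is injective, and hence so is each map $e\mapsto e^\gamma$.

By linearity of $U$ and $W_\gamma$, every arc leaving $\mathcal N^\gamma$ equals $e^\gamma$ for some exit $e$. Sum (3.3) over $\mathcal N^\gamma$, use $z\ge0$, and then sum over $\gamma$. We obtain

$$
kt-\sum_\gamma\xi_1^\gamma\le\sum_{e\in\mathcal E}\sum_\gamma z^\gamma(e^\gamma). \tag{3.8}
$$

*Step 3: the flow through the exits.* For $e=(i,\sigma,a)\in\mathcal E$, call the pair $(e,\gamma)$ *covered* if $W_\gamma(\sigma+a\pi_i)\in H$. Since $\sigma+a\pi_i\notin\mathcal L$, each exit belongs to fewer than $rDs$ covered pairs.

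By nonnegativity, $z^\gamma(e^\gamma)$ is at most $\hat z(\hat e)$ plus the absolute residual of the equation (3.4) indexed by $(\gamma,\hat e)$. Different pairs $(e,\gamma)$ use different equations. Thus (3.7) and (3.1) give

$$
\sum_{(e,\gamma)\text{ covered}}z^\gamma(e^\gamma)
\le rDs\sum_{e\in\mathcal E}\hat z(\hat e)+\sum_\gamma\xi_2^\gamma
\le\frac{kt+\xi}{2}+\sum_\gamma\xi_2^\gamma . \tag{3.9}
$$

If $(e,\gamma)$ is not covered, then $e^\gamma$ enters a node $(i,u,w)$ with $w\notin H$, so $(\gamma,i,w)\notin S$. For fixed $\gamma$ these arcs are distinct. Therefore (3.5) gives

$$
\sum_{(e,\gamma)\text{ not covered}}z^\gamma(e^\gamma)\le T_\kappa(y)+\sum_\gamma\xi_3^\gamma . \tag{3.10}
$$

Combining (3.8)–(3.10), we find $kt/2\le T_\kappa(y)+3\xi/2$. Since $k\ge3$, this implies (3.6). ∎

## 4. Approximation complexity.

A single block separates at most $q^2$ nonzero outputs from more than $q^{r-1}$, among at most $q^{r+2}$ outputs. For large $r$, this is nearly the largest possible gap. The flow variables, however, are far more numerous than the outputs. We make their effect on the exponent negligible by substituting the block into itself.

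A *tree of depth $1$* is a block. A *tree of depth $j>1$* consists of a root block and $M$ disjoint trees of depth $j-1$, whose inputs are the $M$ outputs of the root. The input of the tree is the input of its root. Since (3.3) is linear in $t$, a tree is again a system of linear equations.

LEMMA 4.1. *Suppose that no exact cover exists. Give nonnegative values to the variables of a tree of depth $j$ with input $t\ge0$. Let $Y$ collect the outputs of the blocks at the last level, and let $\Xi$ be the sum of all absolute residuals. Then*

$$
T_{\kappa^j}(Y)+\Xi\ge t.
$$

*Proof.* The case $j=1$ is Lemma 3.4. Let $j>1$, and let $S$ be a set of at most $\kappa^j$ indices of $Y$. Write $y$ and $\xi$ for the outputs and the residual of the root. Let $S'$ consist of the root outputs whose subtrees contain more than $\kappa^{j-1}$ elements of $S$. Then $|S'|\le\kappa$. Apply the induction hypothesis to the remaining subtrees and Lemma 3.4 to the root:

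$$
\sum_{l\notin S}Y_l+(\Xi-\xi)\ \ge\ \sum_{l\notin S'}y_l\ \ge\ t-\xi .
$$

Minimizing over $S$ proves the claim. ∎

THEOREM 4.2. *Fix $\epsilon\in(0,1)$. There is a deterministic polynomial-time map from instances of EXACT COVER to triples*

$$
A\in\{0,\pm1\}^{n\times n},\qquad b\in\{0,\pm1\}^n,\qquad K\in\mathbb Z\cap[n^{1-\epsilon},n]
$$

*with the following properties.*

*(i) If an exact cover exists, then $Ax=b$ has a solution $x\in\{0,1\}^n$ with $\|x\|_0\le n^\epsilon$.*

*(ii) If no exact cover exists, then*

$$
T_K(x)+\|Ax-b\|_1\ge1\quad\text{for all }x\ge0. \tag{4.1}
$$

*Proof.* Choose $r\ge13/\epsilon$, and take the tree of depth $r$ with input $1$. It has at most $M^r\le q^{r^2+2r}$ blocks. Hence it has at most

$$
n:=q^{r^2+12r}
$$

variables and at most $n$ equations. Pad the system with zero rows and columns to obtain $Ax=b$. All coefficients lie in $\{0,\pm1\}$, and $n$ is polynomial in $s$. Put

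$$
K:=\kappa^r=q^{r^2-r}=n^{1-13/(r+12)}\ge n^{1-\epsilon}.
$$

Since $Y$ is a subvector of $x$, Lemma 4.1 gives (ii).

For (i), use the solution of Lemma 3.3 in every block with input $1$, and the zero solution in every block with input $0$. There are $\sum_{j<r}(sk)^j\le q^{2r}$ blocks of the first kind. Therefore

$$
\|x\|_0\le q^{2r}q^{10r}=n^{12/(r+12)}\le n^\epsilon .
$$

This proves (i). ∎

We now apply Theorem 4.2 to five special cases of (1.1), all with $V=I$.

| Model | $\Phi(x)$ | $\mathcal F$ |
|---|---|---|
| (a) standard form | $0$ | $\{x\ge0:Ax=b\}$ |
| (b) nonnegative least squares | $\lVert Ax-b\rVert_2^2$ | $\mathbb R^n_+$ |
| (c) exact penalty | $\lVert(Bx-d)_+\rVert_1$ | $\mathbb R^n$ |
| (d) squared hinge loss | $\frac1N\sum_{i=1}^N((B_ix-d_i)_+)^2$ | $\mathbb R^n$ |
| (e) logistic loss | $\lambda\sum_{i=1}^N\ln(1+e^{-g_i^Tx})$, $\lambda>0$ | $\mathbb R^n$ |

Models (c) and (d) use the penalty and the loss of the test problem in [16, Section 6].

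THEOREM 4.3. *Fix $p\in(0,1)$ and $0<\epsilon<(1-p)/2$. For each of the models (a)–(e), it is NP-hard to distinguish*

$$
Q^*\le n^\epsilon\qquad\text{from}\qquad Q^*\ge n^{1-p-\epsilon}.
$$

*This holds with integer data of magnitude polynomial in $n$, and it remains true when $\mathcal F$ is intersected with $[-1,1]^n$.*

*Consequently, unless P = NP, there is no $\epsilon'>0$ for which a polynomial-time algorithm always returns a feasible $x$ with $Q(x)\le n^{1-p-\epsilon'}Q^*+1$.*

*Proof.* Take $(A,b,K)$ from Theorem 4.2, applied with $\epsilon/2$. We may assume that $n$ is large. Put

$$
B=\begin{pmatrix}A\\-A\\-nI\end{pmatrix},\qquad
d=\begin{pmatrix}b\\-b\\0\end{pmatrix},\qquad
\nu(x):=\|(Bx-d)_+\|_1 .
$$

Writing $x=x_+-x_-$, we have $\nu(x)=\|Ax-b\|_1+n\|x_-\|_1$. Each column of $A$ has $\ell_1$ norm at most $n$, so $\|Ax_+-b\|_1\le\nu(x)$. If no exact cover exists, (4.1) therefore gives

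$$
T_K(x_+)+\nu(x)\ge1\quad\text{for all }x\in\mathbb R^n. \tag{4.2}
$$

By Lemma 2.1, every $x$ satisfying the inequality in (4.2) has the property

$$
\nu(x)\le\tfrac12\quad\Longrightarrow\quad\|x\|_p^p\ge\|x_+\|_p^p\ge\tfrac12K^{1-p}. \tag{4.3}
$$

*Models (a)–(d).* Use the data $(A,b)$, $(2nA,2nb)$, $(2nB,2nd)$ and $(6n^2B,6n^2d)$, respectively, with $N=3n$ in (d). If an exact cover exists, the binary solution of Theorem 4.2 has $\Phi=0$, and so $Q^*\le n^{\epsilon/2}$.

In (a), $\nu$ vanishes on $\mathcal F$. In (c), $\Phi=2n\nu$. The Cauchy–Schwarz inequality gives $\Phi\ge4n\nu^2$ on $\mathcal F$ in (b), and $\Phi\ge4n^2\nu^2$ in (d). Thus every feasible point with $\Phi<n$ has $\nu\le1/2$. If no exact cover exists, (4.3) yields $Q^*\ge K^{1-p}/2$.

*Model (e).* Introduce one more variable $\theta$, and let $\Lambda=\lceil\log_2(16n^2)\rceil$. Define the linear forms

$$
\mu_0=\Lambda\theta,\qquad
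\mu_i=\Lambda\big(\theta-6n(B_ix-d_i\theta)\big),\quad i=1,\ldots,3n,
$$

and take

$$
Q(\theta,x)=4n\sum_{i=0}^{3n}\ln(1+e^{-\mu_i})+|\theta|^p+\|x\|_p^p .
$$

If an exact cover exists, use the binary solution and $\theta=1$. Then every $\mu_i\ge\Lambda$, so the loss is at most $16n^2e^{-\Lambda}\le1$. Hence $Q^*\le n^{\epsilon/2}+2$.

Now consider any point whose loss is below $n$. Since $\ln(1+e^{-1})>1/4$, every $\mu_i$ exceeds $1$. It follows that $\theta>1/\Lambda$ and that $B_i(x/\theta)-d_i<1/(6n)$ for all $i$. Thus $\nu(x/\theta)\le1/2$. If no exact cover exists, applying (4.3) to $x/\theta$ gives $\|x\|_p^p\ge K^{1-p}/(2\Lambda)$. Hence $Q^*\ge K^{1-p}/(2\Lambda)$.

*The gap.* For large $n$,

$$
n^{\epsilon/2}+2\le n^\epsilon,\qquad \frac{K^{1-p}}{2\Lambda}\ge(n+1)^{1-p-\epsilon}.
$$

This proves the stated gap in all five models, with dimension $n+1$ in (e). The points used when an exact cover exists are binary, so intersecting $\mathcal F$ with the box changes nothing.

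For the last assertion, choose $\epsilon<\epsilon'/2$. Infeasible instances of (a) can be rejected by linear programming. If an exact cover exists, the assumed algorithm returns a point of value less than $K^{1-p}/(2\Lambda)$ for large $n$. By the arguments above, $x$ (or $x/\theta$ in model (e)) then violates (4.2). A violation can be checked in rational arithmetic, and none is possible when there is no exact cover. The algorithm would therefore decide EXACT COVER. ∎

*Remark 4.4.* Theorems 2.2 and 4.3 give the same exponent $1-p$. A method started at the output of Algorithm 2.1 inherits its guarantee, provided that it retains its best iterate. Unless P = NP, no polynomial-time use of reweighting, smoothing or higher-order models improves this exponent in the worst case.

## 5. Extension to concave penalties.

Theorem 4.2 does not involve $p$. We can therefore apply it to

$$
\min\ \sum_{j=1}^n\varphi(x_j)\quad\text{s.t.}\quad Ax=b,\quad x\ge0, \tag{5.1}
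$$

for a general fixed penalty $\varphi$. Define

$$
\varrho_\varphi(n):=\sup_{t>0}\frac{n\varphi(t/n)}{\varphi(t)}\in[1,n].
$$

We only need this supremum to be nearly attained at a scale with polynomial encoding length.

ASSUMPTION 5.1. *There is $\beta>0$ such that, for all large $n$, some $t\in[2^{-n},2^n]$ satisfies $n\varphi(t/n)/\varphi(t)\ge\beta\varrho_\varphi(n)$.*

For $\varphi(t)=t^p$, every $t$ works and $\varrho_\varphi(n)=n^{1-p}$. For bounded penalties, including $\ell_0$, capped $\ell_1$, SCAD and MCP, the choice $t=n$ works and $\varrho_\varphi(n)=\Theta(n)$. The same order holds for $\ln(1+t)$, with $t=n^2$.

THEOREM 5.1. *For every penalty $\varphi$, a minimizer of $\|x\|_1$ over the feasible set of (5.1) has ratio $\varrho_\varphi(n)$. If Assumption 5.1 holds and P ≠ NP, then no polynomial-time algorithm has ratio $n^{-\epsilon}\varrho_\varphi(n)$, for any fixed $\epsilon\in(0,1)$.*

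*Proof.* Let $\bar x$ minimize the $\ell_1$ norm, and let $x$ be any feasible point. By (2.1),

$$
\sum_j\varphi(\bar x_j)\le n\varphi(\|\bar x\|_1/n)\le\varrho_\varphi(n)\varphi(\|\bar x\|_1)\le\varrho_\varphi(n)\sum_j\varphi(x_j).
$$

Suppose now that an algorithm has ratio $n^{-\epsilon}\varrho_\varphi(n)$. Take $(A,b,K)$ from Theorem 4.2, applied with $\epsilon/3$, and reject if the system has no nonnegative solution. Otherwise, run the algorithm on $(A,tb)$ for every $t=2^j$ with integer $|j|\le n$. Accept if one of the outputs satisfies $T_K(x)<t$.

If no exact cover exists, (4.1) applied to $x/t$ shows that we never accept.

Suppose that an exact cover exists. Round the value in Assumption 5.1 down to a power of two. By concavity and monotonicity, the resulting $t$ satisfies

$$
n\varphi(t/n)/\varphi(t)\ge\beta\varrho_\varphi(n)/2 .
$$

For this $t$, the optimal value is at most $n^{\epsilon/3}\varphi(t)$. For large $n$, the output therefore satisfies

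$$
\sum_j\varphi(x_j)\le\frac2\beta\,n^{1-2\epsilon/3}\varphi(t/n)<K\varphi(t/K),
$$

where we used $n^{1-\epsilon/3}\le K\le n$. By (2.2), $T_K(x)<t$, and we accept. ∎

In particular, the sparsest nonnegative solution of a linear system is NP-hard to approximate within $n^{1-\epsilon}$. The same instances apply to the composite $\ell_p$ model of [12], whose case $p=0$ counts violated linear inequalities.

COROLLARY 5.2. *For fixed $p\in[0,1)$ and $\epsilon\in(0,1-p)$, it is NP-hard to approximate $\min_{x\in\mathbb R^n}\|(Gx-g)_+\|_p^p$ within $n^{1-p-\epsilon}$.*

*Proof.* Apply Theorem 4.2 with $\epsilon/3$, and define $B$, $d$ and $\nu$ as in the proof of Theorem 4.3. By repeating rows, the function

$$
\|x_+\|_p^p+n\|2(Bx-d)_+\|_p^p
$$

can be written in the required form. If an exact cover exists, its minimum is at most $n^{\epsilon/3}$.

Suppose that there is no exact cover. When $\nu(x)\ge1/2$, the second term is at least $n$ by (2.1). When $\nu(x)<1/2$, the first term is at least $K^{1-p}/2$ by (4.2) and (2.2). The ratio between the two cases exceeds $n^{1-p-\epsilon}$ for large $n$. ∎

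For $p=0$ the exponent is again optimal, since the ratio $n+1$ is attainable in polynomial time [1].

## 6. Conclusions.

A non-Lipschitz regularizer can leave the order of the complexity of finding stationary points unchanged [4, 16]. Its cost for global optimization is a factor $n^{1-p}$, up to $n^\epsilon$, in each of the convex models (a)–(e), unless P = NP. Convex $\ell_1$ relaxation attains this factor. Over polyhedra in standard form, it is optimal in the same sense for every penalty that satisfies Assumption 5.1.

These are worst-case statements, and they do not conflict with recovery guarantees under restricted isometry or similar assumptions. Nonnegativity of the flows is essential in (3.8)–(3.10). Whether $n^{1-p}$ is also the threshold for $\ell_p$-regularized least squares with unrestricted signs is not settled here.
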